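\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vr}{var}
\DeclareMathOperator{\Log}{Log}

\title{Generalization Error Bounds on Nonnegative Weighted Automata\\ with Long Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how the statistical complexity of nonnegative weighted automata depends on the input length $T$ when the transition matrices are contractions of $\ell_p$. The known Rademacher bounds grow as $\sqrt{\log T}$. We show that the true growth is $\sqrt{\log\log T}$ for every $1<p<\infty$. This includes the spectral norm, for which signed weights do require $\sqrt{\log T}$. The result cannot be obtained by discretizing the weights, because the covering numbers in the supremum norm turn out to be polynomial in $T$. The key element is instead a representation of the output as an average, over a random path, of the exponential of a polynomial of degree $O(\log T)$ in the parameters. An application to gated recurrences is given. For arbitrarily dependent datasets we show that $\sqrt{\log T}$ is the exact growth, with or without signs.
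\end{abstract}

\section{Introduction}
A basic question in the theory of sequence models is how much more data is needed when the inputs become longer. Weighted automata are a natural setting for it, since they are linear recurrent networks whose transition matrix is selected by the current symbol. Deterministic automata with $k$ states and $s$ symbols have VC-dimension $O(sk\log k)$ at every length \cite{IT97}. With real weights the length matters, and the VC-dimension of linear recurrences grows logarithmically with it \cite{DS96}. Balle and Mohri \cite{BM18} studied automata whose matrices are bounded in an $\ell_p$ operator norm. For contractions, $n$ examples and strings of length at most $T$, they bounded the Rademacher complexity by $O(\sqrt{sk^2\log(nT)/n})$ for every $p$. Their proof rounds the weights to a precision proportional to $1/T$.

Bounds that do not depend on the length are available for strictly contractive recurrences \cite{CLZ20,Mohri26}, which forget their past. When the norm equals one, the logarithm can be real: a planar rotation accumulates its angle and so reveals about $\log T$ of its digits. On the other hand, work on the coin problem \cite{BV10,Ste13,SVW17,CHRT18} shows that a Markov chain with a bounded number of states is insensitive to relative errors of size $1/\mathrm{polylog}(T)$ in its transition probabilities.

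Many models lie between these two cases. Their weights are nonnegative, but their matrices are not stochastic. For example, the symmetric normalization of a weighted graph, which is used in graph convolutional networks \cite{KW17}, is a nonnegative matrix of spectral norm one. To our knowledge, it has been open whether such automata need the factor $\log T$. In this work, we show that for every $1<p<\infty$ the correct factor is $\log\log T$. The reason is not insensitivity: we also show that these automata can react to a change of size $T^{-c}$ in one weight. What they cannot do, on one input, is oscillate many times as the weights vary.

\section{Preliminaries}
\subsection{Mathematical Backgrounds}\label{sec:background}
The letters $C,c$ denote positive universal constants that may change from line to line. For a possibly rectangular matrix $A$, $\|A\|_p$ is the operator norm from $\ell_p$ to $\ell_p$, and $1/p+1/q=1$. The product $\circ$, absolute values, fractional powers and inequalities are entrywise, and $0^0=1$.

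A \emph{chain} of width $w$ and length $m$ consists of sets $S_0,\dots,S_m$ of size at most $w$, with $|S_0|=1$, and row-stochastic matrices $K_t$ indexed by $S_{t-1}\times S_t$. Let $X_t$ be its state at time $t$. For $h:S_m\to\bbR$, put $h_t:=K_{t+1}\cdots K_mh$ and define the \emph{variation}
\begin{align}
\vr(K,h):=\sum_{t=1}^m\bbE\big|h_t(X_t)-h_{t-1}(X_{t-1})\big|.
\end{align}
Let $V(w,m)$ be the supremum of $\vr(K,h)$ over chains of width $w$ and length at most $m$, and over $h$ with values in $[0,1]$.

\begin{lemma}\label{lem:var}
$V(w,m)\leq (C\log(2wm))^{3w}$.
\end{lemma}

For chains driven by fair coins, this is the first-level Fourier bound for branching programs \cite[Theorem 1.5]{SVW17}, which rests on \cite{BV10,Ste13}. Appendix \ref{app:var} recalls that argument and extends it to general transition probabilities. We use the lemma through the following consequence, proved in Appendix \ref{app:pert}. The idea in part (b), that a first-order bound proportional to the acceptance probability can be iterated, is from \cite{CHRT18}.

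\begin{lemma}\label{lem:pert}
Let $K$ be a chain of width $w$ and length $m$. Let $K'_t$ be complex matrices whose rows sum to one, with $|K'_t-K_t|\leq\eta K_t$. Put $\mu_t:=K_1\cdots K_t$ and $\mu'_t:=K'_1\cdots K'_t$.
\begin{itemize}
\item[(a)] If $K'$ is real, $\eta\leq1/2$ and $|h|\leq 1$, then $|\mu'_mh-\mu_mh|\leq4\eta V(w,m)$.
\item[(b)] Suppose that all entries of all $K_t$ are at least $\gamma>0$, and let $V':=6V(w+1,\lceil m/\gamma\rceil)$. If $2\eta V'\leq 1$, then $|\mu'_t-\mu_t|\leq2\eta V'\mu_t$ for all $t$.
\end{itemize}
\end{lemma}

Let $\calN(\calF,\|\cdot\|,\eps)$ be the least number of $\eps$-balls, with arbitrary centres, that cover $\calF$. Besides Dudley's entropy integral \cite{Dud67}, we need two standard facts.
\begin{itemize}
\item[(F1)] If $z\mapsto g(z,x)$ is a polynomial of degree at most $D$ on $\bbR^W$ for each $x$, then $\{g(z,\cdot):z\in\bbR^W\}$ has pseudo-dimension at most $2W\log_2(12D)$. Composition with a fixed non-decreasing function does not increase it \cite[Theorems 8.3 and 11.3]{AB99}.
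\item[(F2)] A class $\calF$ of $[0,1]$-valued functions with pseudo-dimension $d$ satisfies $\calN(\calF,L_1(\nu),\eps)\leq e(d+1)(2e/\eps)^d$ for every probability measure $\nu$ and $\eps\in(0,1]$ \cite{Hau95}.
\end{itemize}

\subsection{Problem settings}
Let $\Sigma$ be an alphabet of size $s$. A weighted automaton with $k$ states consists of $\alpha,\beta\in\bbR^k$ and matrices $A_a\in\bbR^{k\times k}$, $a\in\Sigma$. On the set $\Sigma^{\leq T}$ of strings of length at most $T$, it computes
\begin{align}
f(x_1\cdots x_t):=\alpha^\top A_{x_1}\cdots A_{x_t}\beta .
\end{align}
We always require $\|\alpha\|_q\leq1$ and $\|\beta\|_p\leq1$, and we consider three classes of such functions:
\begin{align*}
\calW_p&:\quad \|A_a\|_p\leq1\text{ for all }a,\\
\calA_p&:\quad \big\||A_a|\big\|_p\leq1\text{ for all }a,\\
\calP_p&:\quad \|A_a\|_p\leq1\text{ for all }a,\text{ and all weights are nonnegative.}
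\end{align*}
Then $\calP_p\subseteq\calA_p\subseteq\calW_p$, and all these functions take values in $[-1,1]$. The class $\calW_p$ is the unit ball studied in \cite{BM18}. The class $\calA_p$ allows signs, provided that the norm bound does not rely on cancellation. We put $\calA:=\bigcup_{1\leq p\leq\infty}\calA_p$. For $p\in\{1,\infty\}$ the matrices $|A_a|$ are substochastic, by columns or by rows, so our interest is in $1<p<\infty$.

With independent Rademacher signs $\sigma_i$, the worst-case Rademacher complexity is
\begin{align}
R_n(\calF):=\sup_{x^1,\dots,x^n}\bbE\sup_{f\in\calF}\bigg|\frac1n\sum_{i=1}^n\sigma_if(x^i)\bigg|.
\end{align}

\subsection{Contributions}
Our aim is to find the growth of $R_n(\calP_p)$ in $T$. The contributions are as follows.
\begin{itemize}
\item We prove that $R_n(\calA)\leq C\sqrt{sk^3\log\log(16kT)/n}$. This gives a margin bound that holds for all $p$ simultaneously.
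\item For each $1<p<\infty$, we prove a lower bound for $\calP_p$ that matches in $T$, $s$ and $n$.
\item We obtain a corresponding upper bound for normalized gated recurrences with arbitrary inputs.
\item For each $1<p<\infty$, we show that the supremum-norm entropy and the sequential Rademacher complexity of both $\calP_p$ and $\calW_p$ are governed by $\log T$.
\end{itemize}

\section{Main Results}
\subsection{Entropy Bounds for Automata without Cancellation}
In this section, we bound the $L_2$ covering numbers of $\calA$. For $\kappa\in[0,1]$, call a pair $(B,Q)$ of nonnegative matrices of the same shape \emph{$\kappa$-admissible} if the columns of $Q$ sum to one and
\begin{align}
B\,b^{\kappa}\leq(Qb)^{\kappa}\qquad\text{for every positive vector }b.\label{eq:adm}
\end{align}
The next lemma is a form of the classical converse of Schur's test \cite{Gag65}.

\begin{lemma}\label{lem:schur}
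If $B\geq0$ and $\|B\|_p\leq1$, then $(B,Q)$ is $(1/p)$-admissible for some $Q$.
\end{lemma}
\begin{proof}
For $p=\infty$ any column-stochastic $Q$ works, and for $p=1$ any column-stochastic $Q\geq B$ works. Let $1<p<\infty$. By approximation and compactness, we may assume that $B$ is positive. Let $u\geq0$ maximize $\|Bu\|_p$ on the unit sphere, and put $y:=Bu$. The Lagrange condition is $\sum_iy_i^{p-1}B(i,j)=\|B\|_p^p\,u_j^{p-1}$. Hence $u>0$, and $Q_0(i,j):=y_i^{p-1}B(i,j)u_j^{1-p}$ has column sums at most one. Jensen's inequality with the weights $B(i,j)u_j/y_i$ gives $(Bb^{1/p})_i^p\leq(Q_0b)_i$. Take any column-stochastic $Q\geq Q_0$.
\end{proof}

We now describe how a long product depends on its factors. Let $S_0,\dots,S_m$ have size at most $k$, with $|S_0|=|S_m|=1$. Fix $\kappa\in[0,1]$ and $\gamma\in(0,1)$. For each $t$, fix three matrices indexed by $S_{t-1}\times S_t$: a sign matrix $E_t$, a positive matrix $B_t$, and a column-stochastic matrix $Q_t$ with entries at least $\gamma$. A \emph{perturbation} $z$ consists of complex matrices $z_t,z'_t$ and a complex number $z''$ such that the columns of each $Q_t\circ z'_t$ sum to zero. Let $\|z\|$ be the largest modulus of its entries, and put
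\begin{align}
B^z_t:=B_t\circ(1+z_t),\quad Q^z_t:=Q_t\circ(1+z'_t),\quad\kappa^z:=\kappa+z'',\quad F(z):=\prod_{t=1}^m(E_t\circ B^z_t).
\end{align}
Thus $F(z)$ is a scalar. A real $z$ is \emph{admissible} if $\kappa^z\in[0,1]$ and all pairs $(B_t^z,Q_t^z)$ are $\kappa^z$-admissible. The sign of a path $\omega\in S_0\times\dots\times S_m$ is $\chi(\omega):=\prod_tE_t(\omega_{t-1},\omega_t)$. The following is our key lemma.

\begin{lemma}\label{lem:key}
Let $U\geq(C\log(2km/\gamma))^{Ck}$. There are a probability measure $\pi$ on paths and holomorphic functions $L_\omega$ on $\{\|z\|<1/U\}$, real for real $z$, such that $|L_\omega(z)-L_\omega(0)|\leq m$. For every admissible $z$ in this ball, they satisfy $L_\omega(z)\leq0$ and
\begin{align}
\Big|F(z)-\bbE_{\omega\sim\pi}\big[\chi(\omega)e^{L_\omega(z)}\big]\Big|\leq U\|z\|.\label{eq:key}
\end{align}
\end{lemma}

The proof is given in Appendix \ref{app:key}. A Doob transform turns the product into a Markov chain with killing. Its moves may be frozen at $z=0$, which is why $\pi$ does not depend on $z$. Its killing rates may not be frozen, because they can vanish at one parameter and be positive at a nearby one. They are, however, holomorphic on a ball of radius $1/\mathrm{polylog}(m)$, and so they are very close to polynomials of degree $O(\log m)$. This leads to the following theorem, proved in Appendix \ref{app:entropy}.

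\begin{theorem}\label{thm:entropy}
For all $k,s,T\geq1$, all $\eps\in(0,1]$ and every probability measure $\mu$ on $\Sigma^{\le T}$,
\begin{align}
\log\calN(\calA,L_2(\mu),\eps)\leq Csk^2\Big(k+\log\frac1\eps\Big)\log\log\frac{16kT}{\eps}.\label{eq:entropy}
\end{align}
\end{theorem}

\subsection{Bounding the generalization error in nonnegative automata}
Let $P$ be a distribution on $\Sigma^{\leq T}\times\{-1,1\}$, and let $P_n$ be the empirical measure of $n$ independent examples $(x,y)$. A function $f$ classifies by comparing $f(x)$ with a fixed cut-point $\zeta\in[-1,1]$.

\begin{theorem}\label{thm:upper}
Let $\Delta:=sk^3\log\log(16kT)$. Then $R_n(\calA)\leq C\sqrt{\Delta/n}$. For any $t>0$, with probability at least $1-2e^{-2t^2}$, all $f\in\calA$ and $\delta\in(0,1]$ satisfy
\begin{align}
P\{y(f(x)-\zeta)\leq0\}\leq P_n\{y(f(x)-\zeta)\leq\delta\}+\frac C\delta\sqrt{\frac\Delta n}+\frac{t+\sqrt{\log\log_2(2/\delta)}}{\sqrt n}.\label{eq:margin}
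\end{align}
\end{theorem}
\begin{proof}
The right side of \eqref{eq:entropy} is at most $C\Delta(1+\log(1/\eps))^2$. Since $0\in\calA$, Dudley's integral gives the first claim. By \cite[Theorem 2]{KP02}, \eqref{eq:margin} holds with its middle term replaced by $8/\delta$ times the Rademacher complexity of $\{y(f(x)-\zeta):f\in\calA\}$. That complexity is at most $R_n(\calA)+n^{-1/2}$.
\end{proof}

The theorem improves on \cite{BM18} once $\log T$ is large compared with $k\log\log T$. The remaining dependence on $T$ cannot be removed.

\begin{theorem}\label{thm:lower}
Let $1<p<\infty$, $(s-1)\lfloor k/2\rfloor\geq4$ and $T\geq T_0(p,k)$. There are $d\geq c\,sk\log\log T$ strings $x^1,\dots,x^d\in\Sigma^{\leq T}$ with the following property. For every $y\in\{0,1\}^d$, some $f\in\calP_p$ has $f(x^l)\geq0.9$ when $y_l=1$ and $f(x^l)\leq0.1$ when $y_l=0$. Consequently,
\begin{align}
c\min\bigg\{1,\sqrt{\frac{sk\log\log T}{n}}\bigg\}\leq R_n(\calP_p)\leq R_n(\calA_p)\leq C\sqrt{\frac{sk^3\log\log T}{n}}.\label{eq:twosided}
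\end{align}
\end{theorem}

See Appendix \ref{app:lower} for the proof. The following classical example shows that, at $p=2$, the upper bound fails once cancellation is allowed.

\begin{example}\label{ex:rot}
A rotation by $\theta$ gives a two-state member of $\calW_2$ with $f(a^t)=\cos(t\theta)$. For $y\in\{0,1\}^d$, take $\theta=\pi\sum_{l=1}^dy_l16^{-l}$. Then $(-1)^{y_l}\cos(16^l\theta)\geq\cos(\pi/15)$ for every $l$. Hence $\calW_2$ shatters $\lfloor\log_{16}T\rfloor$ strings with a constant margin.
\end{example}

\subsection{Generalization Error Bounds on Gated Recurrences}
Lemma \ref{lem:key} does not refer to an alphabet, so it also applies when a gate computes the transition matrix from the input. Let $\psi_{ij}$, $1\leq i,j\leq k$, be fixed maps from an arbitrary input space into the unit ball of $\ell_1^d$. Fix $1<p<\infty$ and $H\geq1$. For $\theta\in[-H,H]^d$ and an input $u$, put
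\begin{align}
G(i,j):=\exp\langle\theta,\psi_{ij}(u)\rangle,\qquad A_u(i,j):=\frac{G(i,j)}{\big(\sum_{j'}G(i,j')\big)^{1/q}\big(\sum_{i'}G(i',j)\big)^{1/p}}.
\end{align}
For $p=2$ this is the symmetric normalization. Let $\calG$ be the class of functions $\alpha^\top A_{u_1}\cdots A_{u_t}\beta$, $t\leq T$, where $\theta$ varies over the cube and $\alpha,\beta$ vary over their unit balls.

\begin{theorem}\label{thm:gated}
$R_n(\calG)\leq C\sqrt{(d+k)\,k\log(H+\log(16kT))/n}$.
\end{theorem}
\begin{proof}
Let $Q_u$ be $G$ with its columns normalized. By H\"older's inequality, $(A_u,Q_u)$ is $(1/p)$-admissible, which also gives $\|A_u\|_p\leq1$. The entries of $Q_u$ are at least $e^{-2H}/k$.

We follow Appendix \ref{app:entropy}. In Step 1 we modify only $\alpha$ and $\beta$, and we take $\gamma=\min\{\delta/k^2,e^{-2H}/k\}$. Then $\log U\leq Ck\log(H+\log\tau)$. A complex increment $\xi$ of $\theta$ with $\|\xi\|_\infty\leq c$ multiplies every entry, row sum and column sum of $G$ by $1+O(\|\xi\|_\infty)$. It therefore induces a perturbation $z$ that is holomorphic in $\xi$ and satisfies $\|z\|\leq C\|\xi\|_\infty$. In Step 2 we divide the range of $\theta$ into cubes of side $\eps/(CU)$. In Step 3 we expand in $\xi$ and in the at most $4k$ coordinates attached to $\alpha$ and $\beta$. For every empirical measure $\mu$, Step 4 then gives
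\[
\log\calN(\calG,L_2(\mu),\eps)\leq C(d+k)\big(k+\log(1/\eps)\big)\log\big(H+\log(16kT/\eps)\big).
\]
Dudley's integral completes the proof.
\end{proof}

\section{Extension to Dependent Datasets}
When each example may depend on the earlier ones, the training error is compared with the average conditional error. The role of $R_n$ is then played by the sequential Rademacher complexity \cite{RST15},
\begin{align}
R^{\rm seq}_n(\calF):=\sup_{x^1,\dots,x^n}\bbE\sup_{f\in\calF}\bigg|\frac1n\sum_{i=1}^n\sigma_if\big(x^i(\sigma_1,\dots,\sigma_{i-1})\big)\bigg|,
\end{align}
where $x^i$ ranges over maps from $\{-1,1\}^{i-1}$ to $\Sigma^{\le T}$. In this setting, nonnegativity does not reduce the dependence on the length.

\begin{theorem}\label{thm:seq}
Let $1<p<\infty$, $(s-1)\lfloor k/2\rfloor\geq4$ and $T\geq T_0(p,k)$. Every class $\calF$ with $\calP_p\subseteq\calF\subseteq\calW_p$ satisfies
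\begin{gather}
c\,sk\log T\leq\log\calN(\calF,\|\cdot\|_\infty,1/3)\leq Csk^2\log T,\label{eq:sup}\\
c\min\bigg\{1,\sqrt{\frac{sk\log T}n}\bigg\}\leq R_n^{\rm seq}(\calF)\leq C\sqrt{\frac{sk^2\log T}n}.
\end{gather}
\end{theorem}

The proof is given in Appendix \ref{app:seq}. The upper bounds follow from \cite{BM18}, and the lower bounds are new. By \eqref{eq:sup}, a net that approximates $\calP_p$ on all strings must have polynomial size in $T$, although Theorem \ref{thm:entropy} gives a net of polylogarithmic size for every distribution.

\section{Conclusions}
For nonnegative $\ell_p$ contractions with $1<p<\infty$, the Rademacher complexity grows as $\sqrt{\log\log T}$ and the sequential Rademacher complexity grows as $\sqrt{\log T}$. Two questions are not settled here. The first is the power of $k$ in \eqref{eq:twosided}. The second is the growth of $R_n(\calW_p)$ for $p\notin\{1,2,\infty\}$, where cancellation is allowed but rotations are not contractions. For this class we know only that the growth lies between $\sqrt{\log\log T}$ and $\sqrt{\log T}$.

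\appendix
\section{Proof of Lemma \ref{lem:var}}\label{app:var}
\paragraph{Fair coins.} A \emph{program} is a chain of the form $X_t=g_t^{\sigma_t}(X_{t-1})$, where $g_t^\pm:S_{t-1}\to S_t$ are maps and the $\sigma_t$ are independent signs. Its output $Y\in[0,1]$ is a function $h$ of the last state. We place no bound on the size of the last layer. Let $\Lambda(w,m)$ be the supremum of $\sum_t\bbE[\sigma_tY]$ over programs of width $w$ and length at most $m$. When $w=1$, $Y$ depends only on the last sign, so $\Lambda(1,m)\leq1/2$. In general,
\[
\bbE[\sigma_tY]=\tfrac12\bbE\big[h_t(g_t^+(X_{t-1}))-h_t(g_t^-(X_{t-1}))\big].
\]
Order each $S_t$ so that $h_t$ is non-decreasing. At each state, exchange the two successors if necessary so that $g_t^+\geq g_t^-$. This leaves the transition matrices unchanged and raises $\sum_t\bbE[\sigma_tY]$ to the variation. So the variation of a program is at most $\Lambda(w,m)$, and in bounding $\Lambda(w,m)$ we may assume that $g_t^+\geq g_t^-$.

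Let $w\geq2$, and let $t_1<t_2<\cdots$ be the steps with $g_t^+\neq g_t^-$. The other steps contribute zero. At each step $t_j$ other than the final step of the program, one of the two maps has an image of size at most $w-1$. Otherwise both would be bijections, and $g^+\geq g^-$ would force them to be equal.

Put $d:=2+\lceil2\log_2m\rceil$. The steps $t_j$ with $j<d$ contribute at most $(d-1)/2$. For a residue $r$, let $I_r$ be the set of indices $j\geq d$ with $j\equiv r\pmod d$, and condition on all signs except $\sigma_{t_j}$, $j\in I_r$. With probability at least $1-m2^{1-d}$, for every $j\in I_r$ one of the steps $t_{j-d+1},\dots,t_{j-1}$ uses a map whose image has size at most $w-1$. In that case at most $w-1$ states are possible just before each free step. Composing the fixed maps shows that $Y$ is the output of a program of width $w-1$ in the free signs. In the remaining case, the conditional contribution of $I_r$ is at most $|I_r|/2$. Summing over $r$, we obtain
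\[
\Lambda(w,m)\leq\frac{d-1}2+d\Lambda(w-1,m)+m^22^{-d}\leq d\Big(\Lambda(w-1,m)+\frac12\Big).
\]
Hence $\Lambda(w,m)\leq(2d)^w$.

\paragraph{General chains.} Put $b:=\lceil\log_2(8wm^2)\rceil$. Replace each row of each $K_t$ by a probability vector with entries in $2^{-b}\mathbb Z$, at total variation distance at most $w2^{-b}$. The law of the path changes by at most $1/(8m)$ in total variation, and each $h_t$ changes by at most $1/(8m)$ uniformly. So the variation changes by less than one.

A rounded row $(\nu_j)$ is sampled by the binary tree that has a leaf labelled $j$ at depth $l$ exactly when the $l$-th binary digit of $\nu_j$ is one \cite{KY76}. This tree has depth at most $b$, and it has $2^l-\sum_j\lfloor2^l\nu_j\rfloor<w$ internal nodes at depth $l$. We simulate one transition by treating the source states one after another, for $b$ coin steps each. Sources that are still waiting, and targets already reached, stay where they are. This gives a program of width $3w$ and length at most $mwb$. The martingale $h_t(X_t)$ of the rounded chain is a subsequence of the martingale of this program. By the triangle inequality, $V(w,m)\leq1+\Lambda(3w,mwb)$, which proves the lemma. \qed

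\section{Proof of Lemma \ref{lem:pert}}\label{app:pert}
(a) For $u\in[0,1]$, the matrices $K^u_t:=K_t+u(K'_t-K_t)$ form a chain, and $|K'_t-K_t|\leq2\eta K_t^u$. Since the rows of $K'_t-K_t$ sum to zero,
\[
\frac{d}{du}\mu^u_mh=\sum_{t}\sum_{i,j}\mu^u_{t-1}(i)\,(K'_t-K_t)(i,j)\,\big(h^u_t(j)-h^u_{t-1}(i)\big).
\]
The modulus of this expression is at most $2\eta\vr(K^u,h)\leq4\eta V(w,m)$. Integrating over $u$ proves (a).

(b) Fix $t\geq1$ and $j\in S_t$, and put $u:=\mu_t(j)\geq\gamma$. Consider the first $t$ steps, with $h$ the indicator of $j$, and let $\mathcal V$ be their variation. We first show that $\mathcal V\leq V'u$.

Run $N:=\lfloor1/u\rfloor$ independent copies of these $t$ steps in succession. Enter an absorbing state as soon as a copy ends in $j$, and take the indicator of this state as the terminal function. The resulting chain has width $w+1$ and length at most $m/\gamma$. The $r$-th copy is run with probability $(1-u)^{r-1}$. At step $l$ of that copy, the conditional probability of absorption is $1-(1-h_l(X_l))(1-u)^{N-r}$. The variation of the new chain is therefore $N(1-u)^{N-1}\mathcal V\geq\mathcal V/(2eu)$. This gives $\mathcal V\leq V'u$.

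We now use induction on $t$. The induction hypothesis gives $|\mu'_{l}|\leq2\mu_{l}$ for $l<t$. By telescoping,
\[
\mu'_t(j)-\mu_t(j)=\sum_{l=1}^t\sum_{i,i'}\mu'_{l-1}(i)\,(K'_l-K_l)(i,i')\,\big(h_l(i')-h_{l-1}(i)\big).
\]
The modulus is at most $2\eta\mathcal V\leq2\eta V'\mu_t(j)$. \qed

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
Put $V':=6V(k+1,\lceil m/\gamma\rceil)$ and $U_0:=2+\log(1/\gamma)+16V'$. By Lemma \ref{lem:var}, we have $U\geq16U_0(1+V(2k+1,m))$ when $C$ is large enough. Let $\|z\|<1/U$. We omit the superscript $z$ when $z=0$, and we write $\Log$ for the principal logarithm.

\paragraph{The transform.} Define vectors backwards in time by $b^z_m:=1$ and $b^z_{t-1}:=Q^z_tb^z_t$. Each of them has entries summing to one. In particular $b_0^z=1$, and $\gamma\leq b_t(j)\leq1$. The matrices $Q_m^\top,\dots,Q_1^\top$ form a chain, so Lemma \ref{lem:pert}(b) gives
\[
b_t^z(j)=b_t(j)\big(1+\xi_t^z(j)\big),\qquad|\xi^z_t(j)|\leq2V'\|z\|\leq\tfrac12 .
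\]
Thus $\log b_t^z:=\log b_t+\Log(1+\xi^z_t)$ is holomorphic in $z$. Define
\begin{align}
K^z_t(i,j):=B_t^z(i,j)\exp\Big(\kappa^z\big(\log b^z_t(j)-\log b^z_{t-1}(i)\big)\Big),\qquad r^z_t(i):=\sum_jK^z_t(i,j).
\end{align}
The exponential factors telescope along every path, so
\begin{align}
F(z)=\sum_\omega\chi(\omega)\prod_{t=1}^mK^z_t(\omega_{t-1},\omega_t).\label{eq:paths}
\end{align}
We can write $K_t^z(i,j)=K_t(i,j)\exp(\phi^z_t(i,j))$, where
\[
\phi^z_t(i,j)=\Log(1+z_t(i,j))+z''\log\frac{b_t(j)}{b_{t-1}(i)}+\kappa^z\Big(\Log(1+\xi_t^z(j))-\Log(1+\xi^z_{t-1}(i))\Big).
\]
Since $|\kappa^z|\leq2$, and $|\Log(1+\xi)|\leq2|\xi|$ for $|\xi|\leq1/2$, we have
\begin{align}
|\phi^z_t(i,j)|\leq U_0\|z\|\leq1/16.\label{eq:phi}
\end{align}
The ratio $r^z_t(i)/r_t(i)$ is an average over $j$ of $\exp(\phi^z_t(i,j))$, so it is within $1/8$ of one. Therefore
\[
L_\omega(z):=\sum_{t=1}^m\bigg(\log r_t(\omega_{t-1})+\Log\frac{r^z_t(\omega_{t-1})}{r_t(\omega_{t-1})}\bigg)
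\]
is holomorphic, is real for real $z$, and satisfies $|L_\omega(z)-L_\omega(0)|\leq m$. Let $\pi$ be the path law of the chain with transition probabilities $K_t(i,j)/r_t(i)$.

\paragraph{Freezing the moves.} Now let $z$ be admissible. Applying \eqref{eq:adm} with $b=b_t^z$ gives $0<r_t^z(i)\leq1$, and hence $L_\omega(z)\leq0$.

We compare two chains on $(S_t\times\{-1,1\})\cup\{\dagger\}$, both started with sign $+1$. The state $\dagger$ is absorbing. From $(i,\sigma)$, both chains move to $\dagger$ with probability $1-r^z_t(i)$. They move to $(j,\sigma E_t(i,j))$ with respective probabilities
\[
K_t^z(i,j)\qquad\text{and}\qquad r_t^z(i)\,\frac{K_t(i,j)}{r_t(i)}.
\]
Let $h(j,\sigma):=\sigma$ and $h(\dagger):=0$. By \eqref{eq:paths}, the mean of $h$ at time $m$ is $F(z)$ in the first chain. In the second chain it is $\bbE_\pi[\chi(\omega)e^{L_\omega(z)}]$. By \eqref{eq:phi}, the logarithm of the ratio of the two displayed probabilities has modulus at most $2U_0\|z\|$. So Lemma \ref{lem:pert}(a) applies with $\eta=4U_0\|z\|\leq1/4$. It bounds the difference of the means by $16U_0V(2k+1,m)\|z\|\leq U\|z\|$. \qed

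\section{Proof of Theorem \ref{thm:entropy}}\label{app:entropy}
Put $m:=T+2$, $\tau:=16kT/\eps$, $\delta:=\eps/(8m)$ and $\gamma:=\delta/k^2$. Let $U$ be the least value allowed by Lemma \ref{lem:key}, so that $\log U\leq Ck\log\log\tau$. We regard $\alpha^\top$ and $\beta$ as the rectangular matrices of two extra symbols. For $f\in\calA_p$, each value $f(x)$ is then a product of at most $m$ matrices $A_a$ with $\||A_a|\|_p\leq1$.

\paragraph{Step 1: removing small entries.} Let $\kappa:=1/p$. By Lemma \ref{lem:schur}, choose $\tilde Q_a$ such that $(|A_a|,\tilde Q_a)$ is $\kappa$-admissible. Let $k_a\leq k$ be the number of rows of $A_a$. Adding constants entrywise, put
\[
B_a:=(1-\delta)|A_a|+\delta/k^2,\qquad Q_a:=(1-\delta)\tilde Q_a+\delta/k_a .
\]
All entries of these matrices lie in $[\gamma,1]$. The pair $(B_a,Q_a)$ is $\kappa$-admissible, because concavity gives
\[
(Q_ab)_i^\kappa\geq(1-\delta)(\tilde Q_ab)_i^\kappa+\delta\big(\|b\|_1/k_a\big)^\kappa\geq(1-\delta)(|A_a|b^\kappa)_i+\frac{\delta}{k^2}\sum_jb_j^\kappa=(B_ab^\kappa)_i .
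\]
Let $E_a$ be the sign matrix of $A_a$, with sign $+1$ at zero entries. Then $E_a\circ B_a=(1-\delta)A_a+\delta E_a/k^2$. This matrix has norm at most one and is within $2\delta$ of $A_a$. Replacing every $A_a$ by it changes each $f(x)$ by at most $2\delta m=\eps/4$.

\paragraph{Step 2: cells.} The tuple $((B_a),(Q_a),\kappa)$ has $W:=2(sk^2+2k)+1$ coordinates. Divide the real line into intervals of length $\rho:=\eps/(8U)$. Put two automata in the same \emph{cell} if they have the same sign matrices, their values of $\kappa$ lie in the same interval, and so do the logarithms of all corresponding entries of $B_a$ and $Q_a$. The logarithm of the number of cells is at most
\begin{align}
W\log\big(4\rho^{-1}\log(1/\gamma)\big)\leq CW\big(k\log\log\tau+\log(1/\eps)\big).\label{eq:cells}
\end{align}
Fix a non-empty cell and one of its members. Every member is an admissible perturbation $z$ of the fixed one, with $\|z\|\leq2\rho=\eps/(4U)$. Here $z$ is indexed by symbols and lies in a real linear space of dimension at most $W$. For each string $x$, apply Lemma \ref{lem:key}, using at each time the perturbation of the current symbol. We obtain $\pi_x$, $\chi_x$ and $L_{x,\omega}$, and the error in \eqref{eq:key} is at most $\eps/4$ throughout the cell.

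\paragraph{Step 3: polynomials.} Let $g_{x,\omega}$ be the Taylor polynomial of $L_{x,\omega}$ at zero of total degree $D:=\lceil\log_2(4m/\eps)\rceil$. It has real coefficients. For $z$ in the cell, the function $u\mapsto L_{x,\omega}(uz)-L_{x,\omega}(0)$ is holomorphic and bounded by $m$ on $|u|\leq2$. By Cauchy's estimate, its $j$-th coefficient has modulus at most $m2^{-j}$. Hence $|L_{x,\omega}(z)-g_{x,\omega}(z)|\leq m2^{-D}\leq\eps/4$. Define
\[
G_z(x,\omega):=\exp\big(\min\{0,g_{x,\omega}(z)\}\big).
\]
The map $y\mapsto e^{\min\{0,y\}}$ is $1$-Lipschitz, and $L_{x,\omega}(z)\leq0$. Adding the three errors, every $f$ in the cell satisfies
\begin{align}
\big|f(x)-\bbE_{\omega\sim\pi_x}[\chi_x(\omega)G_z(x,\omega)]\big|\leq3\eps/4\qquad\text{for all }x.\label{eq:approx}
\end{align}

\paragraph{Step 4: averaging.} Let $\nu$ be the law of $(x,\omega)$ when $x\sim\mu$ and $\omega\sim\pi_x$. It depends on the cell but not on $z$. By (F1), the class $\{G_z\}$ has pseudo-dimension at most $CW\log\log\tau$. By (F2) at scale $\eps^2/16$, it has an $(\eps/4)$-cover in $L_2(\nu)$ whose size has logarithm at most
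\begin{align}
CW\big(1+\log(1/\eps)\big)\log\log\tau.\label{eq:percell}
\end{align}
By Jensen's inequality, as in \cite{NP87}, the map $G\mapsto\bbE_{\omega\sim\pi_x}[\chi_x(\omega)G(x,\omega)]$ is a contraction from $L_2(\nu)$ to $L_2(\mu)$. By \eqref{eq:approx}, the image of the cover is an $\eps$-cover of the cell. Adding \eqref{eq:cells} and \eqref{eq:percell} proves \eqref{eq:entropy}. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
\paragraph{Reduction to two states.} Arrange the states into $k':=\lfloor k/2\rfloor$ pairs, leaving one unused if $k$ is odd. Let one symbol, $0$, permute the pairs cyclically. Let the other symbols have block-diagonal matrices, and let $\alpha,\beta$ be supported on the first pair. The strings $0^ja\,0^{k'-j}$, $0\leq j<k'$, apply the $k'$ different blocks of $A_a$ to the first pair. In this way $\calP_p$ simulates every nonnegative contractive two-state automaton over $(s-1)k'$ symbols, with lengths multiplied by $k'+1$.

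It therefore suffices to use two states and strings of length at most $\sqrt T$. We reserve three symbols for fixed matrices and call the others \emph{data symbols}. There are $(s-1)k'-3\geq sk/24$ of them.

\paragraph{The matrices.} Let $\be:=(1,1)^\top/\sqrt2$ and $\bo:=(1,-1)^\top/\sqrt2$. Take $\alpha=2^{-1/q}(1,1)^\top$ and $\beta=2^{-1/p}(1,1)^\top$, so that $\alpha^\top X\beta=\be^\top X\be$ for every matrix $X$. For $v,\lambda\in[0,1]$, define
\[
M(v):=\begin{pmatrix}(1-v)^{1/q}&v\\0&(1-v)^{1/p}\end{pmatrix},\qquad J(\lambda):=\be\be^\top+(1-\lambda)\bo\bo^\top .
\]
Let $M(-v)$ be $M(v)$ with the two states exchanged. All these matrices are nonnegative contractions of $\ell_p$. Indeed, $J(\lambda)$ is doubly stochastic, and H\"older's inequality gives $|(1-v)^{1/q}u_1+vu_2|^p\leq|u_1|^p+v|u_2|^p$.

\begin{lemma}\label{lem:gadget}
Let $0<mv\leq c$, $\lambda\in[0,1]$, $a\geq1$ and $u_1,\dots,u_m\in[-1,1]$. Put
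\[
\varphi:=\be^\top\prod_{t=1}^m\big(M(u_tv)J(\lambda)\big)\be,\qquad\Gamma:=\frac1{m^2}\sum_{l,t=1}^mu_lu_t(1-\lambda)^{|t-l|},\qquad N:=\bigg\lceil\frac{2pqa}{(mv)^2}\bigg\rceil.
\]
Then $|N\log\varphi+a\Gamma|\leq Cpq\,a\,(1/m+mv)$.
\end{lemma}
\begin{proof}
Write $M(u_tv)=I+Y_t$. Then $\|Y_t\|_2\leq Cv$. For either sign of $u_t$, a first-order expansion gives
\[
\be^\top Y_t\be=O(v^2),\qquad\be^\top Y_t\bo=-u_tv/q+O(v^2),\qquad\bo^\top Y_t\be=u_tv/p+O(v^2).
\]
Expand $\varphi$ in the matrices $Y_t$, using $J(\lambda)\be=\be$ and $\|J(\lambda)\|_2=1$. The constant term is one. The linear terms total $O(mv^2)$, and the terms of degree at least three total $O((mv)^3)$. The quadratic terms are
\[
\sum_{l<t}\be^\top Y_lJ(\lambda)^{t-l}Y_t\be=-\frac{v^2}{pq}\sum_{l<t}u_lu_t(1-\lambda)^{t-l}+O(m^2v^3).
\]
Symmetrizing this sum and adding its diagonal costs $O(mv^2)$. Since $|\Gamma|\leq1$, it follows that
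\[
\log\varphi=-\frac{(mv)^2}{2pq}\,\Gamma+O\big((mv)^2(1/m+mv)\big).
\]
Multiplying by $N$ gives the claim.
\end{proof}

From now on $v:=T^{-1/4}$, and the three fixed matrices are $M(v)$, $M(-v)$ and $J(1)=\be\be^\top$. A \emph{test} consists of $N$ repetitions of a product as in Lemma \ref{lem:gadget}, each followed by $J(1)$. Its value is $\varphi^N\in[0,1]$, and values multiply when tests are concatenated. Below, $o(1)$ refers to $T\to\infty$ with $p$ fixed.

\paragraph{The strings.} Let $m$ be even. Take $u_t=1$ for $t\leq m/2$ and $u_t=-1$ otherwise, and denote the resulting $\Gamma$ by $\Gamma_m(\lambda)$. Then
\begin{align}
|\Gamma_m(\lambda)|\leq\min\{m\lambda,\ 2/(m\lambda)\}.\label{eq:band}
\end{align}
The first bound uses $\sum_tu_t=0$ and $1-(1-\lambda)^{|t-l|}\leq m\lambda$. The second follows by summing a geometric series. Also, by convergence of Riemann sums,
\begin{align}
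\lim_{m\to\infty}\Gamma_m(2/m)=\frac1e-\frac12\Big(1-\frac1e\Big)^2>\frac17.\label{eq:peak}
\end{align}

The interval $[v^{-1/3},v^{-2/3}]$ contains $\Theta(\log T)$ powers of $1000$. Choose $2^b$ of them, with $b\geq c\log\log T$, and index them as $m_y$, $y\in\{0,1\}^b$. To store $y$ in a data symbol, give that symbol the matrix $J(2/m_y)$. For each data symbol and each $l\leq b$, form a string by concatenating, over all $y'$ with $y'_l=0$, the tests with $m=m_{y'}$ and $a=21$. In these tests the data symbol supplies $J(\lambda)$. The string does not depend on the stored vector, and its length is $O_p(v^{-5/3}\log T)\leq\sqrt T$ for large $T$.

The errors from Lemma \ref{lem:gadget} total $O_p(v^{1/3}\log T)=o(1)$. If $y_l=0$, the string contains the test with $m=m_y$. By \eqref{eq:peak}, its value is at most $e^{-3+o(1)}\leq0.1$. If $y_l=1$, that test is absent. By \eqref{eq:band}, the remaining values of $|\Gamma|$ sum to at most $3/999$, so the value is at least $e^{-63/999-o(1)}\geq0.9$. The data symbols can be set independently. This proves the first claim, with $d\geq b\,sk/24$.

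For \eqref{eq:twosided}, distribute the $n$ sample points as evenly as possible among $\min\{d,n\}$ of the strings. Let $Z_l$ be the sum of the Rademacher signs attached to $x^l$, and choose $y_l=1$ exactly when $Z_l\geq0$. Then
\begin{align}
\sum_lZ_lf(x^l)\geq0.4\sum_l|Z_l|+0.5\sum_lZ_l.\label{eq:khin}
\end{align}
Taking expectations and using Khintchine's inequality gives the lower bound. The upper bound is Theorem \ref{thm:upper}. \qed

\section{Proof of Theorem \ref{thm:seq}}\label{app:seq}
\paragraph{Upper bounds.} As in \cite{BM18}, changing $\alpha$, $\beta$ and each $A_a$ by at most $\eps/(T+2)$ within their unit balls changes $f$ by at most $\eps$. A volume estimate then gives
\[
\log\calN(\calW_p,\|\cdot\|_\infty,\eps)\leq(sk^2+2k)\log\big(3(T+2)/\eps\big),\qquad 0<\eps\leq1.
\]
By Azuma's inequality, the process in the definition of $R_n^{\rm seq}$ has subgaussian increments with respect to $n^{-1/2}\|\cdot\|_\infty$. Dudley's integral gives the bound on $R_n^{\rm seq}$.

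\paragraph{Lower bounds.} We keep the reduction, the value of $v$ and the fixed matrices from Appendix \ref{app:lower}. Let $b$ be the largest integer with $100^{2b}\leq v^{-1/4}$, so that $b\geq c\log T$. To store $y\in\{0,1\}^b$ in a data symbol, give that symbol the matrix $M(-\theta v)$, where $\theta:=\sum_{i=1}^by_i100^{-i}$.

Given $y_1,\dots,y_{l-1}$, put
\[
\theta_l:=\sum_{i<l}y_i100^{-i}+100^{-l},\qquad m_0:=\lceil v^{-1/2}\rceil,\qquad j:=\lfloor m_0\theta_l\rfloor,\qquad a:=16\cdot100^{2l}.
\]
Form the test whose product consists of $j$ copies of $M(v)$ followed by $m_0$ copies of the data symbol. After padding with $M(0)=I$, this is the case $m=2m_0$, $\lambda=0$ of Lemma \ref{lem:gadget}. Here
\[
\Gamma=(j/m_0-\theta)^2/4=(\theta_l-\theta)^2/4+O(v^{1/2}).
\]
Since $av^{1/2}=o(1)$, the value of the test is
\[
\exp\big(-4\cdot100^{2l}(\theta-\theta_l)^2+o(1)\big).
\]
If $y_l=1$, then $100^l|\theta-\theta_l|\leq1/99$ and the value is at least $0.9$. If $y_l=0$, then $100^l|\theta-\theta_l|\geq98/99$ and the value is at most $0.1$. The length of the test is $O_p(v^{-7/4})\leq\sqrt T$ for large $T$.

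Treating the data symbols one after another, we obtain a complete binary tree of strings of depth $d\geq c\,sk\log T$. For each branch $y\in\{0,1\}^d$, some $f_y\in\calP_p$ is at least $0.9$ or at most $0.1$ at the $l$-th node of the branch, according as $y_l=1$ or $y_l=0$. Two such functions differ by at least $0.8$ at the node where their branches separate. This proves the lower bound in \eqref{eq:sup}.

Finally, we use the block argument of \cite{BPS09}. Split the $n$ rounds into $\min\{d,n\}$ consecutive blocks of nearly equal size. During the $l$-th block, present the current node of the tree, and let $Z_l$ be the sum of the signs in that block. Then move to the child $y_l=\mathbf 1\{Z_l\geq0\}$. Inequality \eqref{eq:khin} holds along the resulting branch, and Khintchine's inequality gives $R_n^{\rm seq}(\calP_p)\geq c\min\{1,\sqrt{d/n}\}$. \qed

\end{document}
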